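\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\R}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\vo}{\vartheta_{\mathsf o}}
\newcommand{\dvo}{\dot\vartheta_{\mathsf o}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\title{An Energy Proof of Parameter Consensus in Heterogeneous Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shim, Lee, and Anderson showed that strongly coupled agents can agree on their internal parameters by adapting them with the coupling signal alone. Their theorem is semi-global. It concerns scalar agents on a connected undirected graph, with a large coupling gain $k$ and the adaptation gain $g=1/\sqrt k$. The regressor and its first derivatives are bounded uniformly in time, and the dynamics with the initial mean parameter is contractive and persistently exciting. This paper gives a short, self-contained proof under the same assumptions. We take a Lyapunov function of Wang and Slotine and center it at the moving mean of the parameters. Its dissipation bounds the drift of the mean, initial transient included, and one integration by parts then gives exponential convergence at a rate proportional to $g$. No boundary-layer variable, converse Lyapunov function, or stability theorem for time-varying systems is needed.
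\end{abstract}

\section{Introduction}

Diffusive coupling pulls the states of a network together, but it cannot in general hold them exactly together when the agents have different vector fields \cite{wieland2011}. What strong coupling does provide, under a stability condition, is approximate consensus around a solution of the averaged vector field, known as the {\em blended dynamics} \cite{kim2016,panteley2017,lee2020}.

Shim, Lee, and Anderson \cite{shim2025} remove the remaining error by adaptation. They study the network
\begin{align}
\dot x_i &= \psi(x_i,t)\theta_i + u_i, \qquad u_i := k\sum_{j\in\cN_i}(x_j-x_i), \label{eq:x}\\
\dot\theta_i &= g\,\psi^T(x_i,t)\,u_i, \qquad i=1,\dots,N, \label{eq:theta}
\end{align}
with states $x_i\in\R$, parameters $\theta_i\in\R^p$, a regressor $\psi:\R\times\R\to\R^{1\times p}$, and neighbor sets $\cN_i$. Parameters are never transmitted. Even so, under the four assumptions recalled in Section~\ref{sec:main}, and for bounded initial data, large $k$, and $g=1/\sqrt k$, both states and parameters reach consensus exponentially, and the mean parameter barely moves.

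The only proof of this theorem that we know is the one completed in the appendix of \cite{shim2025}. It follows the separation of time scales. After diagonalizing the Laplacian and introducing a boundary-layer variable, it proves uniform exponential stability of a family of linear time-varying systems and builds converse Lyapunov functions for them. It then carries five inequalities through two time intervals, under ten lower bounds on $k$.

Our aim is to show that one explicit function can replace this construction. The function comes from Wang and Slotine \cite[Sec.~IV]{wang2004}, who used an update law of the form \eqref{eq:theta} to let adaptive agents learn a true parameter held by other agents. They added the squared parameter errors to the Laplacian quadratic form, observed that the cross terms cancel in the derivative, and deduced asymptotic synchronization of bounded solutions. They also remarked that every agent could be adaptive, but did not locate the resulting parameter or give a rate.

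We center their function at the current mean of the parameters, and add two observations. First, the quantity it dissipates also bounds the velocity of the mean parameter, so the drift is controlled from $t=0$ onward, with no excitation. Second, the crude parameter bound that it supplies, which grows with $k$, is good enough to close the argument. For the rate we estimate the loss over one excitation window, a classical device in adaptive identification \cite{anderson1977,morgan1977}, and we prove the estimate directly. From \cite{shim2025} we retain the use of a first exit time, the fact that the mean parameter moves quadratically in the disagreement, and the idea of transferring excitation by contraction. None of the lemmas of these papers is invoked.

Below, $\|\cdot\|$ is the Euclidean norm, and a symbol without its agent index stands for the stacked vector.

\section{Main Result}\label{sec:main}

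The following hypotheses on \eqref{eq:x}--\eqref{eq:theta} are those of \cite{shim2025}.

\begin{Assumption}\label{ass:graph}
The sets $\cN_i$ define a connected undirected graph.
\end{Assumption}

\begin{Assumption}\label{ass:psi}
The regressor $\psi$ is $C^1$, and for some continuous function $\rho$, each of $\psi$, $\partial\psi/\partial s$, and $\partial\psi/\partial t$ has norm at most $\rho(|s|)$ at every point $(s,t)$.
\end{Assumption}

Write $\bar x:=\frac1N\sum_i x_i$ and $\vo:=\frac1N\sum_i\theta_i$. The blended dynamics is
\begin{equation}\label{eq:s}
\dot s=\psi(s,t)\vo(t), \qquad s(0)=\bar x(0).
\end{equation}
The other two hypotheses concern its version with a frozen parameter,
\begin{equation}\label{eq:shat}
\dot{\hat s}=\psi(\hat s,t)\theta_0^*.
\end{equation}

\begin{Assumption}\label{ass:bd}
For a compact set $\Theta_0^*\subset\R^p$ and a number $c>0$,
\[
\frac{\partial\psi}{\partial s}(s,t)\,\theta_0^*\le -c, \qquad \forall s,t\in\R,\ \forall\theta_0^*\in\Theta_0^*.
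\]
\end{Assumption}

\begin{Assumption}\label{ass:pe}
For some $c_1,c_2,\tau,M_x>0$ and every $\theta_0^*\in\Theta_0^*$, equation \eqref{eq:shat} has a solution with $|\hat s(0)|\le M_x$ along which $\phi(t):=\psi(\hat s(t),t)$ satisfies
\[
c_1I_p\le\int_{t_0}^{t_0+\tau}\phi^T(t)\phi(t)\,dt\le c_2I_p, \qquad \forall t_0\ge0.
\]
\end{Assumption}

Assumption~\ref{ass:pe} remains true when $M_x$ is increased, so the same letter can bound the initial states.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{ass:graph}--\ref{ass:pe}, fix $M_\theta>0$, and let $\mathcal M$ be the set of initial conditions with $\vo(0)\in\Theta_0^*$, $\|\theta_i(0)\|\le M_\theta$, and $|x_i(0)|\le M_x$ for all $i$. There are constants $k_0\ge1$ and $K,b>0$ such that, whenever $k\ge k_0$ and $g=1/\sqrt k$, every solution of \eqref{eq:x}--\eqref{eq:theta} starting in $\mathcal M$ exists for all $t\ge0$ and satisfies, for all $i$:

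\smallskip\noindent
(i) the state is close to the blended solution after a short time,
\[
|x_i(t)-s(t)|\le Kk^{-1/4}, \qquad \forall t\ge1/\sqrt k;
\]

\noindent
(ii) $\theta_i(t)$ tends to a constant independent of $i$, and
\[
\|\vo(t)-\vo(0)\|\le Kk^{-1/2}, \qquad \forall t\ge0;
\]

\noindent
(iii) both errors decay exponentially,
\[
|x_i(t)-s(t)|+\|\theta_i(t)-\vo(t)\|\le Ke^{-bgt}, \quad \forall t\ge0.
\]
\end{Theorem}

This contains all of \cite[Theorem~1]{shim2025}. That theorem asks, for any given $\delta>0$, for a threshold $k^*$ and a class-$\mathcal K$ function $\sigma$ such that, for $k\ge k^*$, the error in (i) is at most $5\delta/2$ for $t\ge\sigma(1/k)$, the parameters converge with the drift in (ii) at most $\delta$, and the errors in (iii) vanish at an exponential rate proportional to $g$. It suffices to take
\[
k^*=\max\{k_0,(K/\delta)^4\}, \qquad \sigma(1/k)=\sqrt{1/k}.
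\]

Before the proof, we indicate why the mean parameter stays put. Let $Q$ be the sum of $(x_i-x_j)^2$ over the edges. The energy used below starts at size $O(1)$ and is dissipated at a rate at least of order $kQ$, so that $\int Q\,dt=O(1/k)$. The mean parameter has speed $O(gkQ)$, and hence travels a total distance $O(g)$. This count makes no distinction between the fast transient and the slow adaptation.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Analytical Framework}

If $N=1$, then $x_1=s$ and $\theta_1$ is constant, so let $N\ge2$. We substitute $k=1/g^2$, with $0<g\le1$. Fix an initial condition in $\mathcal M$ and set $\theta_0^*:=\vo(0)$, so that $\|\theta_0^*\|\le M_\theta$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $M_\theta$ and the data in the assumptions, and never on $g$, time, or the initial condition. The phrase ``$g$ is small'' refers to a threshold with the same dependence.

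Let $\cL$ be the graph Laplacian, $\lambda_2>0$ its second smallest eigenvalue, and $\cE$ the set of edges, each counted once. Put $\psi_i:=\psi(x_i,t)$, $\tilde x_i:=x_i-\bar x$, $\tilde\theta_i:=\theta_i-\vo$, and
\[
Q:=x^T\cL x=\sum_{\{i,j\}\in\cE}(x_i-x_j)^2, \qquad V:=Q+g\|\tilde\theta\|^2.
\]
Since $\cL x=-g^2u$, the spectral theorem gives
\begin{equation}\label{eq:gap}
\lambda_2\|\tilde x\|^2\le Q\le g^4\|u\|^2/\lambda_2.
\end{equation}
Grouping terms by edges gives, for any scalars or vectors $y_i$,
\begin{equation}\label{eq:edge}
g^2\sum_i u_iy_i=-\sum_{\{i,j\}\in\cE}(x_i-x_j)(y_i-y_j).
\end{equation}
In particular, $\sum_iu_i=0$. With $d_i:=(\psi_i-\psi(\bar x,t))\theta_i$ and $\bar d:=\frac1N\sum_id_i$, equation \eqref{eq:x} therefore splits into
\begin{align}
\dot{\bar x}&=\psi(\bar x,t)\vo+\bar d, \label{eq:mean}\\
\dot{\tilde x}_i&=\psi(\bar x,t)\tilde\theta_i+d_i-\bar d+u_i. \label{eq:dev}
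\end{align}

Next we fix a region of work. We have $V(0)\le V_0:=2N^2M_x^2+NM_\theta^2$. Define, in this order,
\begin{align*}
r&:=M_x+2\rho(0)(M_\theta+1)/c, & R&:=r+1+\sqrt{V_0/\lambda_2},\\
B&:=1+\textstyle\max_{[0,R]}\rho, & \epsilon&:=\min\{1,c/(2B)\}.
\end{align*}
On $[-R,R]$, the map $\psi(\cdot,t)$ is bounded by $B$ and is $B$-Lipschitz. By Assumption~\ref{ass:bd},
\begin{equation}\label{eq:contr}
\frac{\partial\psi}{\partial s}(z,t)\,a\le-\frac c2 \quad\text{if } |z|\le R,\ \|a-\theta_0^*\|\le\epsilon.
\end{equation}
For such $a$ we also have $|\psi(0,t)a|\le\rho(0)(M_\theta+1)<cr/2$, and so
\begin{equation}\label{eq:inward}
\psi(r,t)a<0<\psi(-r,t)a.
\end{equation}

Let $[0,T)$, with $0<T\le\infty$, be the largest interval on which the solution exists and satisfies
\begin{equation}\label{eq:region}
\max_i|x_i(t)|<R, \qquad \|\vo(t)-\theta_0^*\|<\epsilon.
\end{equation}
By \eqref{eq:inward}, $s$ exists and stays in $[-r,r]$ on $[0,T)$. Moreover, if $z(t)\in[-R,R]$ solves $\dot z=\psi(z,t)\vo+w$ there, then \eqref{eq:contr} and $2|z-s||w|\le\frac c2(z-s)^2+\frac2cw^2$ yield
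\begin{equation}\label{eq:comp}
\frac{d}{dt}(z-s)^2\le-\frac c2(z-s)^2+\frac2cw^2.
\end{equation}

\subsection{Boundedness from Dissipation}

This subsection uses only Assumptions \ref{ass:graph}--\ref{ass:bd}. The cancellation in the first lemma is that of \cite{wang2004}. It survives the motion of $\vo$ because the deviations $\tilde\theta_i$ sum to zero.

\begin{Lemma}\label{lem:energy}
On $[0,T)$,
\begin{equation}\label{eq:energy}
\dot V\le-2g^2\|u\|^2\le-\frac{2\lambda_2}{g^2}Q, \qquad \|\dvo\|\le\frac Bg\,Q.
\end{equation}
\end{Lemma}

\begin{proof}
Using $\cL x=-g^2u$ and $\sum_i\tilde\theta_i=0$, we compute
\begin{align}
\dot Q&=-2g^2\sum_iu_i(\psi_i\theta_i+u_i), \label{eq:Qdot}\\
\frac{d}{dt}\,g\|\tilde\theta\|^2&=2g\sum_i\tilde\theta_i^T\dot\theta_i=2g^2\sum_iu_i\psi_i\tilde\theta_i. \notag
\end{align}
Add these and apply \eqref{eq:edge} with $y_i=\psi_i\vo$ to get
\[
\dot V=-2g^2\|u\|^2+2\sum_{\{i,j\}\in\cE}(x_i-x_j)(\psi_i-\psi_j)\vo.
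\]
Every summand is nonpositive by \eqref{eq:contr}. With \eqref{eq:gap}, this proves the bounds on $\dot V$. Likewise, \eqref{eq:theta} and \eqref{eq:edge} give
\[
\dvo=-\frac1{gN}\sum_{\{i,j\}\in\cE}(x_i-x_j)(\psi_i-\psi_j)^T,
\]
and $\|\psi_i-\psi_j\|\le B|x_i-x_j|$ gives the last bound.
\end{proof}

\begin{Lemma}\label{lem:bound}
If $g$ is small, then $T=\infty$ and
\begin{gather}
\int_0^\infty\|\dvo\|\,dt\le Cg, \qquad \sup_{t\ge0}|\bar x-s|\le C\sqrt g, \label{eq:small}\\
Q(t)\le Cg, \qquad \forall t\ge g. \label{eq:Qsmall}
\end{gather}
\end{Lemma}

\begin{proof}
On $[0,T)$, Lemma~\ref{lem:energy} gives $V\le V_0$ and
\[
\int_0^TQ\,dt\le\frac{V_0g^2}{2\lambda_2}, \qquad\text{hence}\qquad \int_0^T\|\dvo\|\,dt\le Cg.
\]
From $V\le V_0$, \eqref{eq:region}, and \eqref{eq:gap},
\begin{equation}\label{eq:crude}
\|\theta_i\|\le C/\sqrt g, \qquad |d_i|\le B|\tilde x_i|\,\|\theta_i\|\le C\sqrt{Q/g}.
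\end{equation}
Applying \eqref{eq:comp} to \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:track}
\frac{d}{dt}(\bar x-s)^2\le-\frac c2(\bar x-s)^2+\frac{CQ}g.
\end{equation}
Since $\bar x(0)=s(0)$, it follows that $(\bar x-s)^2\le\frac Cg\int_0^TQ\,dt\le Cg$. Thus, if $g$ is small,
\[
|x_i|\le|s|+|\bar x-s|+|\tilde x_i|\le r+C\sqrt g+\sqrt{V_0/\lambda_2}\le R-\tfrac12
\]
and $\|\vo-\theta_0^*\|\le Cg\le\epsilon/2$ throughout $[0,T)$. The parameters are bounded by \eqref{eq:crude}. If $T$ were finite, the solution would therefore continue beyond $T$ with \eqref{eq:region} still valid. Hence $T=\infty$, and \eqref{eq:small} is proved.

Finally, \eqref{eq:Qdot}, \eqref{eq:gap}, and \eqref{eq:crude} give
\[
\dot Q\le-g^2\|u\|^2+g^2\sum_i(\psi_i\theta_i)^2\le-\frac{\lambda_2}{g^2}Q+Cg.
\]
For $t\ge g$, we conclude that $Q(t)\le V_0e^{-\lambda_2/g}+Cg^3\le Cg$.
\end{proof}

\subsection{Exponential Decay from Persistent Excitation}

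Take $\hat s$ and $\phi$ from Assumption~\ref{ass:pe}. By \eqref{eq:inward}, $|\hat s|\le r$ for all $t\ge0$, and so Assumption~\ref{ass:psi} and \eqref{eq:shat} give $\|\phi\|+\|\dot\phi\|\le C$. Apply \eqref{eq:comp} with $z=\hat s$ and $w=\phi\,(\theta_0^*-\vo)$. As $|w|\le Cg$ by \eqref{eq:small}, we get
\[
(\hat s-s)^2\le4M_x^2e^{-ct/2}+Cg^2,
\]
which is at most $Cg$ for $t\ge1/g$. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:reg}
\|\psi(\bar x,t)-\phi(t)\|\le C\sqrt g, \qquad \forall t\ge1/g.
\end{equation}

\begin{Lemma}\label{lem:window}
There is $\gamma>0$, independent of $g$ and of the initial condition, such that for small $g$,
\[
V(t_0+\tau)\le(1-\gamma g)V(t_0), \qquad \forall t_0\ge1/g.
\]
\end{Lemma}

\begin{proof}
Let $J:=[t_0,t_0+\tau]$ and
\[
v:=V(t_0), \quad \Delta:=v-V(t_0+\tau), \quad U:=\int_J\|u\|\,dt.
\]
Then $V\le v$ on $J$, and $U^2\le\tau\Delta/(2g^2)$ by \eqref{eq:energy} and the Cauchy--Schwarz inequality. Choose $t_1\in J$ with $\|u(t_1)\|=U/\tau$, and write \eqref{eq:dev} as $\dot{\tilde x}_i=\phi\,\tilde\theta_i(t_1)+e_i$, where
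\[
e_i:=\phi\,\big(\tilde\theta_i-\tilde\theta_i(t_1)\big)+\big(\psi(\bar x,t)-\phi\big)\tilde\theta_i+(d_i-\bar d+u_i).
\]
We bound these three terms on $J$. The first is at most $CU$ in absolute value, since $\|\dot{\tilde\theta}_i\|\le2gB\|u\|$ by \eqref{eq:theta}. The second is at most $C\sqrt g\,\|\tilde\theta_i\|\le C\sqrt v$, by \eqref{eq:reg}. The third is at most $C\|u\|$, by \eqref{eq:crude} and \eqref{eq:gap}. Hence $\int_J|e_i|\,dt\le C(U+\sqrt v)$.

Multiply the equation for $\tilde x_i$ by $\phi^T$ and integrate by parts:
\[
\Big(\int_J\phi^T\phi\,dt\Big)\tilde\theta_i(t_1)=\big[\phi^T\tilde x_i\big]_{t_0}^{t_0+\tau}-\int_J\big(\dot\phi^T\tilde x_i+\phi^Te_i\big)dt.
\]
Since $|\tilde x_i|\le\sqrt{v/\lambda_2}$ on $J$, Assumption~\ref{ass:pe} yields
\[
c_1\|\tilde\theta_i(t_1)\|\le C(U+\sqrt v).
\]
Also, $Q(t_1)\le Cg^4U^2$ by \eqref{eq:gap} and the choice of $t_1$. Therefore, for a constant $C_*$ independent of $g$,
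\[
v-\Delta\le V(t_1)\le Cg(U^2+v)\le C_*\Big(\frac\Delta g+gv\Big).
\]
If $g\le1/(2C_*)$, this implies $v/2\le(1+C_*)\Delta/g$. The lemma follows with $\gamma=1/(2+2C_*)$.
\end{proof}

\subsection{Completion of the Proof}

Choose $k_0$ so that $g$ is small enough for Lemmas \ref{lem:bound} and \ref{lem:window} whenever $k\ge k_0$. By \eqref{eq:gap}, \eqref{eq:small}, and \eqref{eq:Qsmall}, we have $|x_i-s|\le|\tilde x_i|+|\bar x-s|\le C\sqrt g$ for $t\ge g$. This is (i).

For (iii), first let $0\le t\le1$. By \eqref{eq:theta}, the Cauchy--Schwarz inequality, and \eqref{eq:energy},
\[
\|\theta_i(t)-\theta_i(0)\|\le B\int_0^1g\|u\|\,dt\le B\sqrt{V_0/2}.
\]
So both errors in (iii) are at most $C$ on $[0,1]$, and $V(1)\le Cg$ by \eqref{eq:Qsmall}. Now let $t\ge1$ and $b:=\min\{\gamma/(2\tau),c/8\}$. Since $V$ is nonincreasing, applying Lemma~\ref{lem:window} on consecutive windows from time $1/g$ gives
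\[
V(t)\le V(1)\exp\Big(-\gamma g\Big[\frac{t-1/g}\tau-1\Big]\Big)\le Cg\,e^{-2bgt}.
\]
Thus $\|\tilde\theta\|^2+Q/g\le Ce^{-2bgt}$ for $t\ge1$. Insert this in \eqref{eq:track} and integrate from $t=1$. As $2bg\le c/4$, we obtain $(\bar x-s)^2\le Ce^{-2bgt}$. With \eqref{eq:gap} and the bound on $[0,1]$, this proves (iii).

The first bound in \eqref{eq:small} gives the drift estimate in (ii) and shows that $\vo(t)$ has a limit. By (iii), every $\theta_i(t)$ has the same limit. Taking $K$ to be the largest of the constants obtained finishes the proof. \hfill$\square$

\section{Conclusion}

Under Assumptions \ref{ass:graph}--\ref{ass:pe}, the parameter consensus theorem of \cite{shim2025} for scalar agents follows from one dissipation inequality and one integration by parts. The proof also separates the roles of the hypotheses. For large $k$ and $g=1/\sqrt k$, Assumptions \ref{ass:graph}--\ref{ass:bd} already give boundedness, property (i), and convergence of the mean parameter to within $O(g)$ of its initial value. Persistent excitation is used only to make the disagreement decay. Higher-order agents and the limit-cycle example of \cite{shim2025} lie outside that theorem and are not treated here.

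\end{document}
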